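\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\J}{\mathcal{J}_q}
\newcommand{\Ft}{\widetilde{F}^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Block Shrinkage Rules for Variational Minimization Problems:\\ Minimization up to a Factor $1+\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
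\maketitle

\begin{abstract}
Least squares functionals with an $\ell_q$-penalty on frame coefficients are nonconvex for $q<1$. For operators with a bounded pseudo inverse, Ehler proved that shrinking the coefficients one at a time minimizes such a functional up to an unspecified constant factor.

We reduce the factor to $1+\eps$ by shrinking finite blocks of coefficients, which are fixed before the data are seen. The operator may have a kernel and the frame may be redundant. On bounded sets of data, no pseudo inverse is needed. For problems localized on $\Z^d$, cubes of side $R$ give the factor $1+O(1/R)$, and for fixed $R$ the cost of the shrinkage is linear in the number of coefficients.

For $q<1$, no local formula has a better rate. On a general graph of bounded degree, local formulas reach $1+\eps$ for all well-posed localized problems if and only if the graph has Yu's property~A.
\end{abstract}

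\section{Introduction}

Shrinkage is popular in signal processing largely because it needs no iteration: one computes coefficients, modifies them independently, and synthesizes. For an orthonormal basis this procedure solves a variational problem exactly, cf.~\cite{CDLL}. Explicit formulas also exist for inverse problems whose operator is diagonalized by a basis or a frame, see \cite{FH,Lorenz}. Without a diagonalization, iterated shrinkage still finds the minimizer for convex $\ell_q$-penalties \cite{DDD}.

For $q<1$ the minimization is strongly NP-hard and also hard to approximate \cite{CGWY,CYW}. In the related problem with a cardinality constraint, one loses a factor of the order of the condition number in the sparsity \cite{AS}, and this is essentially unavoidable under a small-set expansion hypothesis \cite{LMW}. Ehler \cite[Theorem 4.1]{Ehler}, see also \cite{EG}, showed that a single shrinkage of frame coefficients nevertheless minimizes up to a constant factor. He assumes that the operator has a bounded pseudo inverse and that certain matrices are bounded on $\ell_q$. The factor depends on the operator and on the frame, and it need not be close to one.

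The present paper replaces this factor by $1+\eps$. We keep the three steps of analysis, independent shrinkage and synthesis, but we shrink finite blocks instead of single coefficients. For $q\in(0,2]$ and weights bounded away from zero, the two boundedness conditions in Ehler's theorem already imply that suitable blocks exist. On bounded sets of data we also remove the pseudo inverse, so that ill-posed problems are included. In this generality the blocks may be large. For localized problems we determine when their size can be bounded, and on $\Z^d$ we find the optimal relation between their side length and the accuracy.

The closest results with factor $1+\eps$ that we know are the approximation schemes of Das and Kempe \cite{DK} and of G\'omez, Han and Lozano \cite{GHL}. They treat $\ell_0$-type problems with a positive definite band matrix, which is a one-dimensional situation, and there they are faster than ours. Our results allow higher dimensions, matrices that only decay, operators with a kernel, penalties on redundant analysis coefficients, and $q>0$.

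Several tools are borrowed. Separable majorants come from \cite{DDD}. Averaging over shifted partitions is due to Baker \cite{Baker} and to Hochbaum and Maass \cite{HM}; see \cite{JKS} for a related use in graphical models. The lower bound uses an indistinguishability argument of the kind familiar from distributed computing \cite{Linial}, together with arguments on property~A from \cite{Tu,Elek}. The block thresholding of statistics \cite{Cai} has a similar name but a different purpose. The step that makes the error multiplicative in the presence of a kernel is to shrink two sequences at once, one of which is invisible to the operator.

Section \ref{sec:problems} fixes the setting, and Section \ref{sec:rules} defines block shrinkage. The main theorem is proved in Section \ref{sec:main} and specialized to sparse approximation in Section \ref{sec:sparse}. Section \ref{sec:explicit} constructs blocks of bounded size, Section \ref{sec:limits} proves the matching lower bounds, and Section \ref{sec:conclusion} concludes.

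\section{Variational Problems and Frames}\label{sec:problems}

\subsection{Variational Minimization Problems}

Let $L:\cH\to\cH'$ be a bounded operator between real or complex Hilbert spaces. Let $\{f_n\}_{n\in\cN}$, $\{\tilde f_n\}_{n\in\cN}$ be a bi-frame for $\cH$ with countable index set. Thus the operators $Fx=\sum_n x_nf_n$ and $\Ft g=(\langle g,\tilde f_n\rangle)_n$ between $\ell_2=\ell_2(\cN)$ and $\cH$ are bounded, and $F\Ft=\id$. Throughout, $q\in[0,2]$, $0^0=0$, and the weights satisfy $\alpha_n\geq a>0$. Given $h\in\cH'$, we wish to minimize
\begin{equation}\label{eq:J}
\J(h,g)=\|h-Lg\|^2+\Phi(\Ft g),\qquad \Phi(x)=\sum_{n\in\cN}\alpha_n|x_n|^q,
\end{equation}
over $g\in\cH$. Note that $\Phi(x)<\infty$ implies $x\in\ell_2$. An operator $X$ on $\ell_2$ is \emph{bounded on $\ell_q^{(\alpha_n)}$} if $\Phi(Xx)\leq C\Phi(x)$ for some $C$ and all $x\in\ell_2$.

We recall \cite[Theorem 4.1]{Ehler}. Let $L^\#$ be a bounded pseudo inverse, i.e., $LL^\#L=L$, and let $\Ft L^\#LF$ be bounded on $\ell_q^{(\alpha_n)}$. For a scalar shrinkage rule $\varrho$ with decay exponent $1/q$, the element
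\begin{equation}\label{eq:ehler}
\hat g=L^\#LF\big(\varrho(v_n,\alpha_n|v_n|^{q-1})\big)_{n\in\cN},\qquad v=\Ft L^\#h,
\end{equation}
satisfies $\J(h,\hat g)\leq C\J(h,g)$ for all $h\in\range(L)$ and $g\in\cH$. If $\Ft F$ is bounded on $\ell_q^{(\alpha_n)}$ as well, the factor $L^\#L$ may be omitted.

\subsection{Bi-frames and Pseudo Inverses}

We write
\[
A=LF,\qquad Q=A^*A,\qquad G=\Ft F,
\]
and we define an operator $P$ and a sequence $v$ in two cases.

In the \emph{well-posed case} we are given a bounded $T:\cH'\to\ell_2$ with $ATA=A$, for instance $T=\Ft L^\#$. Then $\range(L)=\range(AT)$ is closed. After composing $T$ with the orthogonal projection onto this range, we may assume that $AT$ is that projection; this does not change $TA$. We put
\[
P=TA,\qquad v=Th .
\]
In the \emph{ill-posed case} nothing is assumed about $L$, and we put $P=\id$, $v=0$.

In both cases $P^2=P$ and $AP=A$. We set $b=A^*(h-Av)$, so that $b=0$ in the well-posed case and $b=F^*L^*h$ in the ill-posed case. Our standing assumption is that {\bf $G$ and $P$ are bounded on $\ell_q^{(\alpha_n)}$}, and $M$ denotes a constant with $\Phi(Px)\leq M\Phi(x)$.

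For a pair of sequences $\xi=(y,z)$, let $\Phi(\xi)=\Phi(y)+\Phi(z)$ and
\[
U\xi=F\big(Py+(\id-P)z\big).
\]
Then
\begin{equation}\label{eq:U}
LU\xi=Ay,\qquad \Ft U\xi=K\xi:=K^1y+K^2z,
\end{equation}
where $K^1=GP$ and $K^2=G(\id-P)$. The residual therefore depends on $y$ only, while $z$ can be used to lower the penalty.

\section{Block Shrinkage Rules}\label{sec:rules}

For $B\subset\cN$, the symbol $\one_B$ denotes the indicator of $B$ and also multiplication by it; it acts on both members of a pair. For a partition $\Pi$ of $\cN$, let $X_\Pi=\sum_{B\in\Pi}\one_BX\one_B$ be the block diagonal part of $X$.

A \emph{splitting} consists of a partition $\Pi$ into finite blocks and numbers $\delta_n$, with $0<\inf_n\delta_n\leq\sup_n\delta_n<\infty$, such that
\begin{align}
|\langle Qx,x\rangle-\langle Q_\Pi x,x\rangle|&\leq\sum_n\delta_n|x_n|^2,\label{eq:S1}\\
|\Phi(K\xi)-\Phi(K_\Pi\xi)|&\leq\sum_n\delta_n\alpha_n(|y_n|^q+|z_n|^q)\label{eq:S2}
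\end{align}
for all $x\in\ell_2$ and all $\xi=(y,z)$ with $\Phi(\xi)<\infty$. These conditions do not involve $h$, and they are unchanged if all weights are multiplied by the same number.

For $B\in\Pi$ and $\xi=(y,z)$ supported in $B$, put $x=\one_Bv-y$ and
\begin{equation}\label{eq:SB}
\begin{split}
\cS_B(\xi)={}&\langle Qx,x\rangle+2\operatorname{Re}\langle b,x\rangle+\Phi(\one_BK\xi)\\
&+\sum_{n\in B}\delta_n\big(|x_n|^2+\alpha_n|y_n|^q+\alpha_n|z_n|^q\big).
\end{split}
\end{equation}
This function of $2|B|$ variables attains its minimum. For $q>0$ it is continuous and coercive. For $q=0$, choose a subset of the $3|B|$ linear forms $y_n,z_n,(K\xi)_n$, $n\in B$, and minimize the quadratic part of $\cS_B$ on the subspace where these forms vanish. This is possible because the quadratic part is a strictly convex function of $y$ alone. The best of the $8^{|B|}$ candidates minimizes $\cS_B$.

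The \emph{block shrinkage rule} assigns to $(\one_Bv,\one_Bb)$ a minimizer $\hat\xi_B$ of $\cS_B$. We join these to a pair $\hat\xi=(\hat y,\hat z)$ and define the \emph{output}
\[
\hat g=U\hat\xi .
\]
Proposition \ref{prop:compare} shows that $\hat g$ is well defined. Different blocks are shrunk independently, and each is shrunk once.

A single partition may cut exactly where the signal is concentrated, so we use several. A random splitting has \emph{loss} $\eta$ if $\E\delta_n\leq\eta$ for every $n$. Our random splittings either take finitely many values or have $\delta_n$ determined by the block of $n$. As there are only countably many finite blocks, the choice of minimizers causes no problem of measurability.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $q\in(0,2]$ and $\eps\in(0,1]$, and let $\Ft F$ be bounded on $\ell_q^{(\alpha_n)}$.

{\rm(a)} Suppose that $L$ has a bounded pseudo inverse and that $\Ft L^\#LF$ is bounded on $\ell_q^{(\alpha_n)}$. Then there are $k=O(1/\eps)$ splittings whose outputs $\hat g_1,\dots,\hat g_k$ satisfy
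\begin{equation}\label{eq:main}
\min_s\J(h,\hat g_s)\leq\frac1k\sum_{s=1}^k\J(h,\hat g_s)\leq(1+\eps)\,\J(h,g)
\end{equation}
for all $h\in\cH'$ and $g\in\cH$. Each output has the form
\[
L^\#LF\hat y+(\id-L^\#L)F\hat z,
\]
where $(\hat y,\hat z)$ is the block shrinkage of $\Ft L^\#h_0$, and $h_0$ is the orthogonal projection of $h$ onto $\range(L)$.

{\rm(b)} Let $L$ be any bounded operator and $H>0$. Then there are $k=O(1/\eps)$ splittings such that \eqref{eq:main} holds for all $\|h\|\leq H$ and $g\in\cH$. Each output has the form $F\hat y$, where $\hat y$ is obtained by block shrinkage of $F^*L^*h$.
\end{theorem}

The implied constants depend on the bounds of the operators involved, and in (b) also on $H$, $a$ and $q$. For injective $L$, the two boundedness conditions in (a) coincide.

To prove the theorem, we first compare $\J$ with the decoupled functional
\[
\cS(\xi)=\|h-Av\|^2+\sum_{B\in\Pi}\cS_B(\one_B\xi).
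\]

\begin{proposition}\label{prop:compare}
Let $q\in[0,2]$ and fix a splitting. If $\Phi(\xi)<\infty$, then
\begin{equation}\label{eq:sandwich}
\J(h,U\xi)\leq\cS(\xi)\leq\J(h,U\xi)+2\mathcal E(\xi),
\end{equation}
where $\mathcal E(\xi)=\sum_n\delta_n\big(|v_n-y_n|^2+\alpha_n|y_n|^q+\alpha_n|z_n|^q\big)$. Moreover, $\Phi(\hat\xi)<\infty$ and $\cS(\hat\xi)\leq\cS(\xi)$.
\end{proposition}

\begin{proof}
Let $x=v-y$. From \eqref{eq:U} and \eqref{eq:SB} we obtain
\begin{align*}
\J(h,U\xi)&=\|h-Av\|^2+2\operatorname{Re}\langle b,x\rangle+\langle Qx,x\rangle+\Phi(K\xi),\\
\cS(\xi)&=\|h-Av\|^2+2\operatorname{Re}\langle b,x\rangle+\langle Q_\Pi x,x\rangle+\Phi(K_\Pi\xi)+\mathcal E(\xi),
\end{align*}
and the series defining $\cS(\xi)$ converges absolutely. Now \eqref{eq:S1} and \eqref{eq:S2} give \eqref{eq:sandwich}.

Let $\delta=\inf_n\delta_n$. For $x$ supported in $B$ we have $\delta\|x\|^2+2\operatorname{Re}\langle b,x\rangle\geq-\|\one_Bb\|^2/\delta$. Hence
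\[
\delta\,\Phi(\hat\xi_B)-\|\one_Bb\|^2/\delta\leq\cS_B(\hat\xi_B)\leq\cS_B(0).
\]
Summation over $B$ yields $\Phi(\hat\xi)<\infty$, so that $\hat y,\hat z\in\ell_2$. The inequality $\cS(\hat\xi)\leq\cS(\xi)$ holds block by block.
\end{proof}

The error $\mathcal E$ measures $y$ by its $\ell_2$-distance from $v$, but it measures $z$ by the penalty only. This matters because the residual gives no control over the component of a competitor in the kernel of $L$.

\begin{proposition}\label{prop:loss}
For a random splitting of loss $\eta$ and all $g\in\cH$,
\[
\E\,\J(h,\hat g)\leq\E\,\cS(\hat\xi)\leq(1+C_*\eta)\,\J(h,g).
\]
In the well-posed case this holds for $q\in[0,2]$ and all $h$, with $C_*=2\max(\|T\|^2,M+1)$. In the ill-posed case it holds for $q\in(0,2]$ and $\|h\|\leq H$, with $C_*=2+2a^{-2/q}H^{4/q-2}$.
\end{proposition}

\begin{proof}
Let $\omega=\Ft g$. We may assume $\Phi(\omega)<\infty$.

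In the well-posed case take $\xi=(P\omega,\omega)$. Then $U\xi=F\omega=g$ and $v-P\omega=T(h-Lg)$. Since $\xi$ does not depend on the splitting,
\[
\E\,\mathcal E(\xi)\leq\eta\big(\|T\|^2\|h-Lg\|^2+(M+1)\Phi(\omega)\big),
\]
and Proposition \ref{prop:compare} gives the claim.

In the ill-posed case we may assume $\J(h,g)\leq\J(h,0)\leq H^2$, since otherwise $g$ can be replaced by $0$. Then $|\omega_n|\leq(H^2/a)^{1/q}$ for all $n$, and thus $\|\omega\|^2\leq a^{-2/q}H^{4/q-2}\Phi(\omega)$. For $\xi=(\omega,0)$ we have $U\xi=g$ and $\E\,\mathcal E(\xi)\leq\eta(\|\omega\|^2+\Phi(\omega))$. Proposition \ref{prop:compare} applies again.
\end{proof}

It remains to find splittings of small loss, although no decay of the matrices has been assumed. We adapt a standard device of operator theory: an operator on $\ell_2$ is nearly block tridiagonal when the blocks grow fast enough.

\begin{proposition}\label{prop:exist}
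Let $q\in(0,2]$ and $\eta\in(0,1]$. Then there are $k=O(1/\eta)$ splittings such that a uniformly chosen one has loss $\eta$.
\end{proposition}

\begin{proof}
For finite $\cN$, take one block and $\delta_n=\eta$. Otherwise let $\cN=\{1,2,\dots\}$. Put $p=\max(1,q)$. The functional $\tn{\cdot}=\Phi(\cdot)^{1/p}$ satisfies the triangle inequality. Let $\tn X$ be the least constant with $\tn{X\xi}\leq\tn X\,\tn\xi$. It is subadditive in $X$, and summation over the blocks shows $\tn{X_\Pi}\leq\tn X$ for every partition. Set $\Lambda=1+\max(\|Q\|,\tn K)$ and $\theta=\eta/(8\Lambda)$.

\emph{Step 1: tridiagonal approximation.} For a finite set $I$, the four quantities
\begin{equation}\label{eq:four}
\|\one_{>N}Q\one_I\|,\quad\|\one_IQ\one_{>N}\|,\quad\tn{\one_{>N}K\one_I},\quad\tn{\one_IK\one_{>N}}
\end{equation}
tend to zero as $N\to\infty$. For the first two, the rows and columns of $Q$ lie in $\ell_2$. For the third, $\Phi$ is finite on each column of $K^1$ and $K^2$. For the fourth, the rows of $K^i$ lie in $\ell_2$, and
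\[
|(K^i\one_{>N}x)_m|\leq\Big(\sum_{n>N}|K^i_{mn}|^2\Big)^{1/2}\|x\|_{\ell_2},\qquad\|x\|_{\ell_2}^q\leq\Phi(x)/a .
\]
Choose $0=N_0<N_1<\dots$ such that, for $j\geq1$, the quantities \eqref{eq:four} with $I=[1,N_j]$ and $N=N_{j+1}$ are at most $2^{-j-1}\theta$. Let $I_j=(N_{j-1},N_j]$ and $I_0=\emptyset$. Define $K'=\sum_{|i-j|\leq1}\one_{I_i}K\one_{I_j}$, and define $Q'$ likewise. Coordinatewise,
\[
K-K'=\sum_{j\geq1}\big(\one_{>N_{j+1}}K\one_{I_j}+\one_{I_j}K\one_{>N_{j+1}}\big).
\]
Hence $\tn{K-K'}\leq\theta$, and in the same way $\|Q-Q'\|\leq\theta$. In particular, $\tn{K'}\leq\Lambda$ and $\|Q'\|\leq\Lambda$.

\emph{Step 2: shifted cuts.} Let $k=\lceil16\Lambda^2/\eta\rceil$. For $s\in\{1,\dots,k\}$, let $\Pi$ be the partition obtained by cutting $\cN$ after each $N_j$ with $j\geq1$ and $j\equiv s\pmod k$. With unions over these $j$, put
\[
Y=\bigcup_j(I_j\cup I_{j+1}),\qquad Z=\bigcup_j(I_{j-1}\cup I_j\cup I_{j+1}\cup I_{j+2}).
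\]
The matrices $K'$ and $K'_\Pi$ differ only in rows indexed by $Y$, and those rows are supported in $Z$. Therefore
\[
|\Phi(K'\xi)-\Phi(K'_\Pi\xi)|=|\Phi(\one_YK'\one_Z\xi)-\Phi(\one_YK'_\Pi\one_Z\xi)|\leq\Lambda^2\Phi(\one_Z\xi).
\]
The mean value theorem for $t\mapsto t^p$ gives $|\Phi(K\xi)-\Phi(K'\xi)|\leq2\Lambda\theta\,\Phi(\xi)$. The same bound holds for $K_\Pi$ and $K'_\Pi$. Next, $Q'-Q'_\Pi=\one_Z(Q'-Q'_\Pi)\one_Z$ has norm at most $2\Lambda$, while $Q-Q'$ and $Q_\Pi-Q'_\Pi$ have norm at most $\theta$. Thus \eqref{eq:S1} and \eqref{eq:S2} hold with
\[
\delta_n=4\Lambda\theta+2\Lambda^2\one_Z(n).
\]
Each $n$ belongs to $Z$ for at most four values of $s$. So the average of $\delta_n$ is at most $4\Lambda\theta+8\Lambda^2/k\leq\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Propositions \ref{prop:exist} and \ref{prop:loss} with $\eta=\eps/C_*$. For (a), use the well-posed case with $Th=\Ft L^\#h_0$. Then $P=\Ft L^\#LF$ and $FP=L^\#LF$, which gives the stated form of the output. For (b), use the ill-posed case, in which $U(y,z)=Fy$.
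\end{proof}

\begin{remark}
Suppose that only $P=\Ft L^\#LF$ is bounded on $\ell_q^{(\alpha_n)}$. The proofs then apply with $U\xi=FPy$, $K\xi=Py$ and the competitor $\xi=(P\omega,0)$. They yield \eqref{eq:main} with $\J(h,L^\#Lg)$ on the right. So we still minimize up to $1+\eps$ over $\range(L^\#L)$, the space in which \eqref{eq:ehler} takes its values.
\end{remark}

\begin{remark}
For $q<2$, the restriction on $h$ in (b) cannot be dropped. Let $(Lg)_n=g_n-g_{n-1}$ on $\ell_2(\Z)$, with the canonical basis and $\alpha_n=1$, and fix finitely many splittings. Choose $n_0>1$ outside the blocks of $0$ and $1$, and then $N>n_0$ such that $N$ and $N+1$ lie outside the blocks of $n_0$. Let $h=tL\one_{[1,N]}$. Then $b$ is supported in $\{0,1,N,N+1\}$, so the outputs are supported in a finite set that omits $n_0$ and does not depend on $t$. As $L$ is injective, their squared residuals are at least $ct^2$ for some $c>0$. The competitor $t\one_{[1,N]}$ costs only $Nt^q$.
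\end{remark}

\section{Sparse Approximation}\label{sec:sparse}

A sparse expansion of $h\in\cH$ in the frame $\{f_n\}$ is sought by minimizing
\[
\mathcal K_q(h,\omega)=\|h-F\omega\|^2+\Phi(\omega)
\]
over $\omega\in\ell_2$. By \cite[Theorem 5.1]{Ehler}, scalar shrinkage of $\Ft h$ does this up to a constant. Even the simplest redundancy keeps that constant away from one. Take $\cH=\R$, $f_1=f_2=1$, $\tilde f_1=\tilde f_2=\frac12$, $\alpha_n=1$ and $q<1$. Scalar shrinkage returns two equal coefficients, which cost at least $(2^{1-q}-o(1))h^q$ as $h\to\infty$, whereas $\omega=(h,0)$ costs $h^q$. The sequence $\hat z$ removes this loss, and no incoherence of the frame is required.

\begin{theorem}\label{thm:sparse}
Let $q\in(0,2]$ and $\eps\in(0,1]$, and let $\Ft F$ be bounded on $\ell_q^{(\alpha_n)}$. There are $O(1/\eps)$ splittings with the following property. For each $h\in\cH$, one of the resulting block shrinkages $(\hat y,\hat z)$ of $\Ft h$ satisfies
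\[
\mathcal K_q\big(h,\hat z+\Ft F(\hat y-\hat z)\big)\leq(1+\eps)\,\mathcal K_q(h,\omega)\quad\text{for all }\omega\in\ell_2 .
\]
\end{theorem}

\begin{proof}
As in \cite{Ehler}, view $\mathcal K_q$ as the functional \eqref{eq:J} on the space $\ell_2$ with its canonical basis, for the operator $F$ with pseudo inverse $\Ft$. Then apply Theorem \ref{thm:main}(a).
\end{proof}

\section{Explicit Blocks for Localized Problems}\label{sec:explicit}

We now let $q\in[0,1]$ and bound the size of the blocks. Let $\Gamma=(V,E)$ be a connected graph with degrees at most $\Delta$. Suppose that every index $n\in\cN$ has a position in $V$, with at most $\nu$ indices per vertex. We write $\dist(m,n)$ for the graph distance of the positions, and we put
\[
c_{mn}=|Q_{mn}|+\frac{\alpha_m}{\alpha_n}\big(|K^1_{mn}|^q+|K^2_{mn}|^q\big).
\]
The problem is \emph{localized on $\Gamma$} if
\[
\sup_n\sum_mc_{mn}<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\ \sup_n\sum_{m:\,\dist(m,n)>t}c_{mn}=0 .
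\]

Property~A was introduced by Yu \cite{Yu}, and we use the formulation of \cite{HR}. The graph has \emph{property A} if for each $\gamma>0$ there are a number $r$ and probability vectors $p_u$ on $V$, $u\in V$, such that $p_u$ is supported in the ball of radius $r$ about $u$ and $\|p_u-p_{u'}\|_{\ell_1}\leq\gamma$ for every edge $uu'$.

\begin{theorem}\label{thm:local}
Let $q\in[0,1]$ and $\eps\in(0,1]$, and consider a well-posed problem that is localized on $\Gamma$.

{\rm(a)} If $\Gamma$ has property A, there is a random splitting with blocks of uniformly bounded diameter such that $\E\,\J(h,\hat g)\leq(1+\eps)\J(h,g)$ for all $h$ and $g$.

{\rm(b)} Let $\Gamma=\Z^d$ and $\mu:=\sup_n\sum_m(1+\dist(m,n))c_{mn}<\infty$. For an integer $R\geq1$, partition the positions into the cubes
\[
s(1,\dots,1)+Rj+[0,R)^d,\qquad j\in\Z^d,
\]
where $s$ is uniform in $\{1,\dots,R\}$. Let $\delta_n$ be given by \eqref{eq:delta} below with $\theta=1/R$. Then, for all $h$ and $g$,
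\[
\E\,\J(h,\hat g)\leq\Big(1+\frac{2(1+\mu)\max(\|T\|^2,M+1)}{R}\Big)\J(h,g).
\]

{\rm(c)} If $\cN$ is finite in {\rm(b)}, a minimizer up to the factor $1+\eps$ can be computed deterministically by one application of $T$, one application of $U$, and
\[
|\cN|\exp\big(C\eps^{-d}\log(2/\eps)\big)
\]
further operations. Here $C$ depends only on $q,d,\nu,\mu,M$ and $\|T\|$.
\end{theorem}

In (c) we count arithmetic operations, comparisons and real powers. The entries of $Q$ and $K$ within the blocks and the numbers $\delta_n$ do not depend on $h$, and we regard them as precomputed.

\begin{proof}
Let $\Pi$ be any partition into finite blocks, let $B(n)$ be the block of $n$, and let $\theta>0$. Then
\begin{equation}\label{eq:delta}
\delta_n=\theta+\sum_{m\notin B(n)}c_{mn}
\end{equation}
defines a splitting. Indeed, \eqref{eq:S1} follows from $2|x_mx_n|\leq|x_m|^2+|x_n|^2$ and $|Q_{mn}|=|Q_{nm}|$. Since $|\cdot|^q$ is subadditive, the left side of \eqref{eq:S2} is at most
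\[
\Phi((K-K_\Pi)\xi)\leq\sum_n\sum_{m\notin B(n)}\alpha_m\big(|K^1_{mn}|^q|y_n|^q+|K^2_{mn}|^q|z_n|^q\big),
\]
which gives \eqref{eq:S2}. If a random partition of $V$ cuts each edge with probability at most $\gamma$, then the induced partition of $\cN$ satisfies
\begin{equation}\label{eq:meandelta}
\E\delta_n\leq\theta+\sum_m\min\big(1,\gamma\dist(m,n)\big)\,c_{mn}.
\end{equation}

(a) By localization, the right side of \eqref{eq:meandelta} tends to zero uniformly in $n$ as $\theta,\gamma\to0$. In view of Proposition \ref{prop:loss}, it suffices to find such a random partition with bounded diameters for each $\gamma$. We use exponential clocks, cf.~\cite{BNS}. Let $X_j$, $j\in V$, be independent standard exponential variables, and assign $u$ to the vertex $j$ that minimizes $X_j/p_u(j)$. The vertices assigned to $j$ form a block of diameter at most $2r$. If $p_u(j)p_{u'}(j)>0$, then $u$ and $u'$ are both assigned to $j$ with probability
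\[
\Big(\sum_i\max\Big(\frac{p_u(i)}{p_u(j)},\frac{p_{u'}(i)}{p_{u'}(j)}\Big)\Big)^{-1}\geq\frac{\min(p_u(j),p_{u'}(j))}{\sum_i\max(p_u(i),p_{u'}(i))}.
\]
Summation over $j$ shows that an edge remains uncut with probability at least $(1-\gamma/2)/(1+\gamma/2)\geq1-\gamma$.

(b) Every edge of $\Z^d$ is cut by exactly one of the $R$ shifts. By \eqref{eq:meandelta} the loss is at most $(1+\mu)/R$, and Proposition \ref{prop:loss} applies.

(c) Take $R=\lceil C_*(1+\mu)/\eps\rceil$. We minimize each $\cS_B\geq0$ up to the factor $1+\eps$, and we keep the shift with the smallest value of $\sum_B\cS_B$. By Propositions \ref{prop:compare} and \ref{prop:loss}, this gives the factor $(1+\eps)^2$, and it then suffices to replace $\eps$ by $\eps/3$. For $q=0$ we use the $8^{|B|}$ least squares problems of Section \ref{sec:rules}.

For $q>0$ we search a grid whose cardinality does not depend on the data. Let
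\[
\rho=\sum_{n\in B}\min(|v_n|^2,\alpha_n|v_n|^q),\qquad\mathcal I(\xi)=\|\one_Bv-y\|^2+\Phi(\xi).
\]
If $\rho=0$, we return $\xi=0$. Otherwise, hard shrinkage shows $\min\mathcal I\leq\rho$, and $\max(|y_n|,|v_n-y_n|)\geq|v_n|/2$ shows $\min\mathcal I\geq\rho/4$. With $C_1=1+2\mu$ we have $\theta\mathcal I\leq\cS_B\leq C_1\mathcal I$. Hence
\[
\min\cS_B\geq\theta\rho/4,\qquad\mathcal I(\hat\xi_B)\leq\rho_1:=C_1\rho/\theta .
\]
So $\hat y_n$ lies in the disc of radius $\rho_1^{1/2}$ about $v_n$, and both $\hat y_n$ and $\hat z_n$ lie in the disc of radius $(\rho_1/\alpha_n)^{1/q}$ about $0$. For $y_n$ we use the smaller of the two discs, and for $z_n$ the second one. Given $t\in(0,1]$, choose $O(t^{-2})$ grid points for each disc such that every point of the disc is within $t$ times its radius of a grid point.

The grid point $\xi$ nearest to $\hat\xi_B$ satisfies
\[
\|y-\one_B\hat y\|^2\leq|B|t^2\rho_1,\qquad\Phi(\xi-\hat\xi_B)\leq2|B|t^q\rho_1 .
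\]
The quadratic part of $\cS_B$ is a form of norm at most $C_1$ in $\one_Bv-y$. The remaining part is subadditive and at most $C_1\Phi$. It follows that
\[
\cS_B(\xi)-\cS_B(\hat\xi_B)\leq C_1\rho_1\big(2|B|^{1/2}t+|B|t^2+2|B|t^q\big)\leq5C_1|B|t^q\rho_1 .
\]
For $t^q=\eps\theta^2/(20C_1^2|B|)$ this is at most $\eps\min\cS_B$. There are $(O(1/t))^{4|B|}$ grid points per block and at most $R|\cN|$ blocks in total. Since $|B|\leq\nu R^d$, the bound follows.
\end{proof}

For $q>0$, parts (a) and (b) also hold in the ill-posed case for $\|h\|\leq H$, with the corresponding constant $C_*$ of Proposition \ref{prop:loss}. The proof is the same.

On a lattice, the hypotheses can be checked without knowing a pseudo inverse. The passage from $Q$ to $P$ in the next proof is standard for localized frames, cf.~\cite{FG}.

\begin{corollary}
Let $\Gamma=\Z^d$, $q\in(0,1]$ and $\sup_n\alpha_n<\infty$. Suppose that $L$ has closed range and that, for some $s>(d+1)/q$,
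\[
|\langle Lf_n,Lf_m\rangle|+|\langle f_n,\tilde f_m\rangle|\leq C(1+\dist(m,n))^{-s}.
\]
Then the standing assumption and the hypotheses of Theorem \ref{thm:local}{\rm(b)} hold when $T$ is the Moore--Penrose inverse of $LF$.
\end{corollary}

\begin{proof}
By Jaffard's theorem \cite{Jaffard}, the matrices with decay of order $s>d$ form a Banach algebra that contains the inverse of each of its elements invertible on $\ell_2$. Since $A$ has closed range, $0$ is isolated in the spectrum of $Q$ or lies outside it. Thus $\id-P=\frac1{2\pi i}\oint(\lambda-Q)^{-1}d\lambda$ over a small circle about $0$. Hence $P$, $K^1$ and $K^2$ belong to the algebra. As $sq>d+1$, summation over columns shows that $G$ and $P$ are bounded on $\ell_q^{(\alpha_n)}$ and that $\mu<\infty$.
\end{proof}

\begin{remark}
For wavelet frames, let $V$ be the set of dyadic cubes of side $2^{-j}$, $j\geq0$, each joined to its parent and to its face neighbors of the same size. Group the levels into runs of length $R$ with a random offset. Within a run, group the cubes by applying the partition in (b) to their ancestors on the coarsest level of the run. Each edge is cut with probability at most $1/R$, and the blocks contain $O(R^d2^{dR})$ cubes. By \eqref{eq:meandelta}, the conclusion of (a) holds for well-posed problems localized on this graph.
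\end{remark}

\section{Limits of Local Shrinkage Strategies}\label{sec:limits}

One might hope to improve Theorem \ref{thm:local} by overlapping windows or by a fixed number of local iterations. We therefore consider a much wider class of methods. A \emph{formula of radius $r$} for a well-posed problem is a map $v\mapsto\hat\xi\in\ell_2\times\ell_2$ in which $(\hat y_n,\hat z_n)$ depends only on the $v_m$ with $\dist(m,n)\leq r$. It may depend arbitrarily on $n$, $L$, the frames and the weights. It may also depend measurably on a random seed, which is shared by all indices and is independent of $h$. The formula has \emph{factor} $C$ if $\E\,\J(h,U\hat\xi)\leq C\J(h,g)$ for all $h$ and $g$.

Formula \eqref{eq:ehler} has radius $0$, and the formula in Theorem \ref{thm:local}(b) has radius at most $dR$.

\begin{theorem}\label{thm:lower}
Let $q\in[0,1)$, and let $\Gamma$ be a connected graph of bounded degree. There is a problem on the real space $\ell_2(\cN)$, with the canonical basis and $\alpha_n=1$, such that $L$ and $L^{-1}$ are bounded band matrices on $\Gamma$ and the following hold.

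{\rm(a)} If $\Gamma=\Z^d$, every formula of radius $r$ has factor at least $1+c/(r+1)$, where $c=c(q,d)>0$.

{\rm(b)} If for every $\eps>0$ some formula of finite radius has factor $1+\eps$, then $\Gamma$ has property A.
\end{theorem}

This problem is localized, and it has $\mu<\infty$ on $\Z^d$. So the rate $1/R$ in Theorem \ref{thm:local}(b) is optimal. Together with Theorem \ref{thm:local}(a), we also obtain a characterization.

\begin{corollary}
Let $q\in[0,1)$. A connected graph of bounded degree has property A if and only if every well-posed problem localized on it admits, for each $\eps>0$, a formula of finite radius with factor $1+\eps$. In that case block shrinkage provides such formulas.
\end{corollary}

\subsection{Encoding Binary Equations}

The function $t+t^{q-1}$ on $(0,\infty)$ has the unique minimizer $\tau=(1-q)^{1/(2-q)}$. Let $2\sigma$ be its minimum. Then
\[
W(t)=(t-\sigma)^2+|t|^q-\sigma^2=t^2+|t|^q-2\sigma t
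\]
is nonnegative on $\R$ and vanishes exactly at $0$ and $\tau$. We use these two zeros as the values of a bit.

Let $D$ be an integer matrix with absolute row sums at most $5$ and bounded absolute column sums. Its columns are called variables and its rows equations, and $\cN$ is the disjoint union of both. Define
\begin{equation}\label{eq:gadget}
L(x,w)=(x,Dx+w),\qquad\text{so that}\qquad L^{-1}(x,w)=(x,w-Dx).
\end{equation}
For a finite set $\Omega$ of variables and a finitely supported integer vector $\beta$, we take
\begin{equation}\label{eq:data}
h=(\sigma\one_\Omega,\tau\beta),\qquad v=L^{-1}h=(\sigma\one_\Omega,\tau\beta-\sigma D\one_\Omega).
\end{equation}
Put $[x]_i=1$ if $i\in\Omega$ and $x_i>\tau/2$, and $[x]_i=0$ otherwise.

\begin{proposition}\label{prop:bits}
There is $c_0>0$, depending only on $q$ and the bound on the column sums, such that every $g=(x,w)$ satisfies
\[
\J(h,g)\geq\sigma^2|\Omega|+c_0\,\#\{e:(D[x])_e\neq\beta_e\}.
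\]
If $D\chi=\beta$ has a $0/1$ solution supported in $\Omega$, then $\min_g\J(h,g)=\sigma^2|\Omega|$.
\end{proposition}

\begin{proof}
The difference $\J(h,g)-\sigma^2|\Omega|$ equals
\[
\sum_{i\in\Omega}W(x_i)+\sum_{i\notin\Omega}\big(x_i^2+|x_i|^q\big)+\sum_e\big((\tau\beta-Dx-w)_e^2+|w_e|^q\big).
\]
All terms are nonnegative, and they vanish at $g=(\tau\chi,0)$ for a solution $\chi$.

Suppose that $[x]$ violates the equation $e$. If a variable $i$ of $e$ has $|x_i-\tau[x]_i|\geq\tau/10$, then the term of $i$ is at least a positive constant depending on $q$. Otherwise $|(\tau\beta-Dx)_e|\geq\tau-5\tau/10=\tau/2$, and the term of $e$ is at least $\min((\tau/4)^2,(\tau/4)^q)$. Since each variable occurs in boundedly many equations, the claim follows.
\end{proof}

\begin{remark}
For $d\geq2$ and rational $q<1$, the cost in Theorem \ref{thm:local}(c) cannot be replaced by a running time polynomial in the input length and $1/\eps$, unless $\mathrm P=\mathrm{NP}$. Indeed, the NP-complete exact cover problem asks for bits $\chi_1,\dots,\chi_N$ with $\sum_ja_{ij}\chi_j=1$ for all $i$, where $a_{ij}\in\{0,1\}$. Place bits $x_{ij}$ and $s_{ij}$ at $(i,j)\in\Z^2$, and impose
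\[
x_{ij}=x_{i-1,j}\quad(i>1),\qquad s_{ij}=s_{i,j-1}+a_{ij}x_{ij},\qquad s_{iN}=1,
\]
with $s_{i0}=0$. Let $\Omega$ contain all variables. The parameters $\nu,\mu,M,\|T\|$ of \eqref{eq:gadget} are bounded by absolute constants. By Proposition \ref{prop:bits}, a minimizer up to the factor $1+c_0/(2\sigma^2|\Omega|)$ reveals a cover whenever one exists. Since $\J(h,g)^{1/2}$ is $1$-Lipschitz in $h$, a rational approximation of $h$ with polynomially many digits suffices.
\end{remark}

\subsection{Synchronization on a Graph}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use a variable $x_u$ for each vertex $u$. For each edge $e=uu'$ we use two variables $x_{e,1},x_{e,2}$ and the equation
\[
x_u+x_{u'}-2x_{e,1}-x_{e,2}=\beta_e .
\]
The index of $x_u$ is placed at $u$, and the three indices belonging to $e$ are placed at one of its ends. Let $L$ be given by \eqref{eq:gadget}. Here $P=G=\id$ and $U(y,z)=y$. Suppose that a formula of radius $r$ has factor $1+\eps$. We may take $r$ to be an integer.

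\emph{Step 1: random signs.} Let $S\subset V$ be finite and nonempty, and let $E_S$ be the set of edges within $S$. Let $\Omega$ consist of the $x_u$ with $u\in S$, the $x_{e,1}$ with $e\in E_S$, and the $x_{e,2}$ for which $e$ has exactly one end in $S$. Then $|\Omega|\leq(1+\Delta)|S|$.

Draw independent uniform bits $\chi_u$, $u\in S$. Put $\beta_e=\chi_u+\chi_{u'}-2\chi_u\chi_{u'}$ for $e=uu'\in E_S$, and $\beta_e=0$ for all other edges. The equations have a $0/1$ solution supported in $\Omega$: take $x_u=\chi_u$ on $S$, $x_{e,1}=\chi_u\chi_{u'}$ on $E_S$, and $x_{e,2}=\chi_u$ if $u$ is the only end of $e$ in $S$.

Apply the formula to the data \eqref{eq:data}, let $(\hat x,\hat w)$ be its output, and set
\[
\zeta_u=(-1)^{\chi_u+[\hat x]_u},\qquad u\in S .
\]
For $e=uu'\in E_S$ we have $[\hat x]_{e,2}=0$. If $[\hat x]$ satisfies the equation of $e$, then reduction modulo $2$ gives $\zeta_u=\zeta_{u'}$. Proposition \ref{prop:bits} therefore yields
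\begin{equation}\label{eq:agree}
\sum_{uu'\in E_S}\Pr(\zeta_u\neq\zeta_{u'})\leq C_0\,\eps|S|,\qquad C_0=\sigma^2(1+\Delta)/c_0 .
\end{equation}
On the other hand,
\begin{equation}\label{eq:uncorrelated}
\E\,\zeta_u\zeta_{u'}=0\qquad\text{if }\dist(u,u')>2r+2 .
\end{equation}
To see this, fix the seed. By \eqref{eq:data}, the bit $[\hat x]_u$ depends only on values $\beta_e$ for which both ends of $e$ are within distance $r+1$ of $u$. Flip all bits $\chi$ within distance $r+1$ of $u$. This preserves the distribution of $\chi$ and leaves $[\hat x]_u$, $[\hat x]_{u'}$ and $\chi_{u'}$ unchanged. It thus reverses the sign of $\zeta_u\zeta_{u'}$, which proves \eqref{eq:uncorrelated}.

\emph{Step 2: proof of (a).} Let $S$ consist of $2r+4$ consecutive points on a coordinate axis. By \eqref{eq:uncorrelated}, the signs at its two ends differ with probability $\frac12$. If they differ, then so do the signs at the ends of some edge in $E_S$. Now \eqref{eq:agree} gives $\frac12\leq C_0\eps(2r+4)$.

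\emph{Step 3: small sets with small boundary.} We turn to (b) and claim:
\begin{quote}
$(*)$ For each $\gamma>0$ there is $\kappa$ such that every finite nonempty $S\subset V$ has a nonempty subset $S'$ with $|S'|\leq\kappa$ that is joined to $S\setminus S'$ by at most $\gamma|S'|$ edges.
\end{quote}
This is a form of uniform local amenability \cite{BNSWW}. We prove it by approximating the square root of a kernel, as in the kernel description of property A, cf.~\cite{Tu}.

Let $\eps\leq\frac12$, and take a formula with factor $1+\eps$ and radius $r$. The matrix $\Sigma=(\E\,\zeta_u\zeta_{u'})_{u,u'\in S}$ is positive semidefinite and has unit diagonal. By \eqref{eq:uncorrelated}, its norm is at most the largest cardinality $N$ of a ball of radius $2r+2$. Choose a real polynomial $\pi$ with $|\pi(t)^2-t|\leq\eps$ on $[0,N]$. It does not depend on $S$, and $\|\pi(\Sigma)^2-\Sigma\|\leq\eps$. Each column $\phi_j$ of $\pi(\Sigma)$ is supported in a ball of radius $(2r+2)\deg\pi$. Moreover,
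\[
\sum_j\|\phi_j\|^2=\operatorname{tr}\pi(\Sigma)^2\geq|S|/2,
\]
and \eqref{eq:agree} gives
\[
\sum_j\sum_{uu'\in E_S}(\phi_j(u)-\phi_j(u'))^2\leq\sum_{uu'\in E_S}\big(4\Pr(\zeta_u\neq\zeta_{u'})+2\eps\big)\leq(4C_0+\Delta)\eps|S| .
\]
Hence some column $\phi\neq0$ satisfies $\sum_{E_S}(\phi(u)-\phi(u'))^2\leq2(4C_0+\Delta)\eps\|\phi\|^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{uu'\in E_S}|\phi(u)^2-\phi(u')^2|\leq2\sqrt{\Delta(4C_0+\Delta)\eps}\;\|\phi\|^2 .
\]
The left side is the integral over $t>0$ of the number of edges of $E_S$ leaving $\{\phi^2>t\}$, and $\|\phi\|^2$ is the integral of the cardinality of this set. If $\eps$ is small enough in terms of $\gamma$, one of these level sets serves as $S'$. This proves $(*)$.

\emph{Step 4: property A.} The passage from $(*)$ to property A is due to Elek \cite{Elek}. We include a proof for completeness. By removing sets $S'$ repeatedly, we can divide any finite $S$ into sets of at most $\kappa$ vertices while cutting at most $\gamma|S|$ edges of $E_S$. Fix an integer $t\geq2$, let $\gamma=t^{-t-1}$, and take the corresponding $\kappa$.

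Let $(m_e)$ be a finitely supported probability vector on $E$. Put $m_u=\max_{e\ni u}m_e$, so that $\sum_um_u\leq2$. Vertices with $m_u=0$ become singletons, and every other vertex receives the level $\lfloor\log_tm_u\rfloor$. We cut three kinds of edges.
\begin{itemize}
\item Cut the edges $uu'$ whose levels differ by at least two. They have $m_e\leq\max(m_u,m_{u'})/t$, so their total weight is at most $2\Delta/t$.
\item Group the levels into runs of length $t$, and cut the remaining edges between different runs. For one of the $t$ offsets, their weight is at most $1/t$.
\item Divide the vertex set $S$ of each run as above. On $S$ the numbers $m_u$ differ by a factor of at most $t^t$, so the weight cut is at most $\gamma t^t\sum_{u\in S}m_u$. Over all runs this is at most $2/t$.
\end{itemize}
We obtain a partition of $V$ into connected sets of at most $\kappa$ vertices that cuts weight at most $\gamma'=(2\Delta+3)/t$.

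Let $E_0\subset E$ be finite. By the minimax theorem, some random partition of this kind cuts each edge of $E_0$ with probability at most $\gamma'$. Let $p_u$ be the expectation of the uniform distribution on the set containing $u$. Then $p_u$ is supported within distance $\kappa$ of $u$, and $\|p_u-p_{u'}\|_{\ell_1}\leq2\gamma'$ for $uu'\in E_0$. Exhausting $E$ and passing to a diagonal subsequence gives such vectors for all edges at once. Since $t$ was arbitrary, $\Gamma$ has property A.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Shrinking blocks instead of single coefficients turns the constant in Ehler's theorem into $1+\eps$, and it makes the pseudo inverse unnecessary on bounded sets of data. For $q<1$, property A describes exactly the graphs on which a bounded window suffices for all well-posed localized problems. On $\Z^d$, the best excess over the minimum that a window of side $R$ can guarantee is of relative order $1/R$.

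The gain has a price. A block rule solves a finite-dimensional nonconvex problem, and without localization we have no bound on its dimension. Unlike \cite{Ehler}, we always assume that the weights are bounded away from zero, and we construct splittings for $q=0$ only in the localized setting. The best dependence of the running time on $\eps$ remains open, as does the optimal block size for wavelet frames.

\end{document}
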